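\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Convergence Proof for Fair Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-task learning (MTL), one update has to serve several tasks whose gradients may disagree. FairGrad, due to Ban and Ji, chooses this update by $\alpha$-fair resource allocation, and its main guarantee is that a subsequence of the iterates converges to a Pareto stationary point. Existing analyses go through the singular values of the gradient Gram matrix, or through a general alignment condition and a convergence rate. We give a direct proof in three inequalities. The steps tend to zero, while the stepsize formula shows that each step is a positive combination of the task gradients whose total weight stays away from zero. The proof needs neither linear independence nor a lower bound on the losses, and it applies to every limit point. The guarantee therefore holds exactly when the iterates do not tend to infinity, a case that the original proof excludes by an unstated compactness hypothesis. One further inequality gives a rate that is independent of $\alpha$ and of the number of tasks.
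\end{abstract}

\section{Introduction}

Multi-task learning (MTL) trains a single model on several losses. Since a step that helps one task can hurt another, many MTL methods reweight the task gradients at every iteration. MGDA \citep{desideri2012} uses their shortest convex combination, and Nash-MTL \citep{navon2022} uses the solution of a bargaining game. FairGrad \citep{ban2024} places such choices in a one-parameter family by maximizing the $\alpha$-fair utility \citep{mo2000} of the rates at which the losses decrease.

The main theorem of \citet[Theorem 7.3]{ban2024} states that, with a particular adaptive stepsize, a subsequence of the FairGrad iterates converges to a Pareto stationary point. Its proof shows that the task gradients are linearly dependent at a limit point, and an assumption then converts dependence into stationarity. The framework of \citet{hu2026} avoids this assumption. It reaches stationarity by verifying an alignment condition for a surrogate function and deriving a convergence rate.

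However, the theorem can be read more directly from the stepsize formula. Our contributions are as follows.

\begin{itemize}
\item We prove the theorem for the original stepsize and every $\alpha$ in three inequalities (Appendix~\ref{app:main}). The only tool is the quadratic upper bound for smooth functions. No singular value, duality argument or sum over iterations is used.

\item The same proof gives a stronger statement. Under smoothness alone, every limit point is Pareto stationary. This identifies exactly the runs for which the conclusion of the original theorem holds.

\item We show that each step lowers the average loss by at least $\gamma^2/(2L)$, where $\gamma$ is the distance from the origin to the convex hull of the gradients and $L$ is the smoothness constant. This bound is attained for every $\alpha$ and every number of tasks.
\end{itemize}

\section{Related Work}

\textbf{Convergence of Gradient Manipulation Methods.} \citet{fliege2000} proved that the limit points of multi-objective steepest descent are Pareto stationary, and \citet{fliege2019} established its rates. \citet{navon2022} analyzed Nash-MTL through the smallest singular value of the Gram matrix, and \citet{ban2024} adapted this approach to FairGrad.

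The closest work, and the simplest earlier route that we know, is that of \citet{hu2026}. They showed that non-conflicting directions in the convex hull of the gradients approach Pareto stationarity at the rate $O(1/\sqrt{T})$, and they also treated FairGrad-type directions through power means and Fenchel duality. Thus the removal of linear independence and the order of the rate are not new here. For Nash aggregation ($\alpha=1$), \citet{zhao2026} characterized when the weights exist, and proved that the limit points of a normalized method with inexact weights are Pareto stationary.

\textbf{Descent Methods.} A classical scheme in single-objective optimization is to show that the objective drops by a multiple of the squared step length, and that the step length controls a measure of stationarity. \citet{attouch2013} formulated these as the sufficient decrease and relative error conditions. Our proof follows this scheme, but uses no result from that theory.

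\section{Preliminaries}

\subsection{Pareto Stationarity}

Consider $K$ differentiable losses $l_1,\dots,l_K$ on $\mathbb{R}^m$ and their average $\cL=\frac1K\sum_i l_i$. Write $g_i=\nabla l_i$ and $G(\theta)=[g_1(\theta),\dots,g_K(\theta)]$. With $\mathcal{W}$ the probability simplex in $\mathbb{R}^K$, define
\[
\gamma(\theta)=\min_{\lambda\in\mathcal{W}}\|G(\theta)\lambda\|.
\]
The point $\theta$ is \emph{Pareto stationary} if $\gamma(\theta)=0$. A \emph{limit point} of a sequence is the limit of one of its subsequences.

\subsection{FairGrad}

Fix $\alpha>0$, a starting point $\theta_0$, and the constant $L>0$ of Assumption~\ref{ass:smooth} below. At iteration $t$, FairGrad finds positive weights $w_t\in\mathbb{R}^K$ such that
\begin{equation}\label{eq:weights}
d_t=G(\theta_t)w_t\quad\text{satisfies}\quad g_i(\theta_t)^\top d_t=w_{t,i}^{-1/\alpha}\quad\text{for all } i.
\end{equation}
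It then updates
\begin{equation}\label{eq:step}
\theta_{t+1}=\theta_t-\eta_td_t,\qquad
\eta_t=\frac{\sum_i w_{t,i}^{-1/\alpha}}{LK\sum_i w_{t,i}^{1-1/\alpha}}.
\end{equation}
For $\alpha=0$, \citet{ban2024} set all weights to $1$. We read their powers in \eqref{eq:step} as $1$, so that $d_t=K\nabla\cL(\theta_t)$ and $\eta_t=1/(LK)$.

If an iterate is Pareto stationary, the method stops and the sequence is constant from then on. At every other point, \eqref{eq:weights} has a solution. The convergence theorem takes the output sequence as given and does not use this fact, but we verify it in Appendix~\ref{app:weights} for completeness.

\section{Theoretical Analysis}

\subsection{Convergence}

Of the two assumptions of \citet{ban2024}, we keep only smoothness (their Assumption 7.2). We drop their Assumption 7.1, which requires linearly independent gradients at non-stationary iterates.

\begin{assumption}\label{ass:smooth}
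Each gradient $g_i$ is $L$-Lipschitz on $\mathbb{R}^m$.
\end{assumption}

Then $\nabla\cL$ is $L$-Lipschitz as well, which gives the standard quadratic upper bound
\begin{equation}\label{eq:quadratic}
\cL(\theta-v)-\cL(\theta)+\nabla\cL(\theta)^\top v
=\int_0^1\bigl(\nabla\cL(\theta)-\nabla\cL(\theta-rv)\bigr)^\top v\,dr
\le\frac L2\|v\|^2.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:smooth} hold and let $\alpha\ge0$. Then $\cL(\theta_t)$ is non-increasing, and every limit point of $\{\theta_t\}$ is Pareto stationary. Hence a subsequence converges to a Pareto stationary point if and only if $\|\theta_t\|\not\to\infty$. In particular, such a subsequence exists if $\{\theta:\cL(\theta)\le\cL(\theta_0)\}$ is bounded.
\end{theorem}

\begin{proof}[Proof sketch]
Each step lowers $\cL$ by at least $L/2$ times its squared length, so the steps tend to zero if there is a limit point. By \eqref{eq:step}, the coefficients $\eta_tw_{t,i}$ of the step sum to at least $1/(LK)$. Dividing the step by this sum gives a convex combination of the gradients that also tends to zero. Appendix~\ref{app:main} gives the complete proof.
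\end{proof}

The last sentence of Theorem~\ref{thm:main} gives Theorem 7.3 of \citet{ban2024}. Their statement does not list compactness of the sublevel set, but their proof invokes it. Without some such hypothesis the statement is false.

\begin{example}
Let $m=K$ and $l_i(\theta)=\log(1+\exp(e_i^\top\theta))$, where $e_i$ is the $i$-th coordinate vector. These losses are positive, convex and $\frac14$-smooth. Each $g_i$ is everywhere a positive multiple of $e_i$, so the gradients are linearly independent, and $w_i=\|g_i\|^{-2\alpha/(1+\alpha)}$ solves \eqref{eq:weights}. Both original assumptions hold, yet no point is Pareto stationary.
\end{example}

Since Theorem~\ref{thm:main} gives a necessary and sufficient condition, it proves the original conclusion in every instance in which that conclusion is true.

\subsection{Convergence Rate}

FairGrad gives larger weights to the tasks that progress more slowly. By Chebyshev's sum inequality \citep{hardy1952}, this ordering improves the total weight $1/(LK)$ above to $1/L$.

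\begin{proposition}\label{prop:rate}
Let Assumption~\ref{ass:smooth} hold and let $\alpha\ge0$. For all $t\ge0$ and $T\ge1$,
\[
\gamma(\theta_t)^2\le2L\bigl(\cL(\theta_t)-\cL(\theta_{t+1})\bigr),
\qquad
\frac1T\sum_{t=0}^{T-1}\gamma(\theta_t)^2\le\frac{2L\bigl(\cL(\theta_0)-\cL(\theta_T)\bigr)}{T}.
\]
For every $K$ and $\alpha$, the first inequality can hold with equality and $\gamma(\theta_t)>0$.
\end{proposition}

\subsection{Discussion on Earlier Proofs}

\textbf{The Original Proof.} \citet[Appendix B.2]{ban2024} sum the decreases of $\cL$ and deduce that a ratio of power sums of the weights tends to zero. They bound the smallest singular value of $G^\top G$ in terms of this ratio, using two norm comparisons and a termwise bound on the weights. They then pass to the limit and appeal to linear independence. This last step needs the assumption at limit points as well as at iterates, as in \citet{navon2022}, because dependent gradients such as $g_1=g_2\ne0$ need not be stationary.

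Our proof rederives their descent inequality and their termwise bound. It reads the latter as a lower bound on the stepsize, which makes the series, the singular values, the norm comparisons and the independence assumption unnecessary.

\textbf{The Alignment Framework.} The theorem can also be deduced from Theorems 1 and 2 of \citet{hu2026}. One rescales $d_t$ to a vector $z_t$ in the convex hull of the gradients, and takes the surrogate $F=\sum_i l_i$, shifted to be nonnegative. One then derives the alignment condition $z_t^\top\nabla F(\theta_t)\ge\|z_t\|^2$ from the absence of conflict, and chooses the parameters of their Theorem 1 so that its step matches \eqref{eq:step}. Summation over all iterations gives $\gamma(\theta_t)\to0$, and continuity of $\gamma$ concludes.

The two arguments are related. Both use \eqref{eq:quadratic}, and under \eqref{eq:weights} our stepsize bound is equivalent to that alignment condition. The saving is therefore smaller than the saving over the original proof, and it has two parts. First, the bound follows from \eqref{eq:step} by inspection, so no separate alignment theorem is needed. Second, the limit point itself makes $\cL(\theta_t)$ converge, so the summability theorem and its lower bound on the losses are not needed either. In exchange, their framework covers many methods besides FairGrad.

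\section{Conclusion}

FairGrad reaches Pareto stationarity at its limit points because its steps vanish while their total weight on the task gradients does not. This observation gives a short proof of its convergence theorem under smoothness alone, and a refinement gives a sharp one-step bound. Our results concern exact gradients and exact weights. Stochastic gradients and approximately computed weights are left for future study.

\section*{Impact Statement}

This work simplifies the analysis of an existing algorithm, and we foresee no direct societal effect.

\appendix

\section{Proofs}

\subsection{Convergence}\label{app:main}

\begin{theorem}[Restatement of Theorem~\ref{thm:main}]
Let Assumption~\ref{ass:smooth} hold and let $\alpha\ge0$. Then $\cL(\theta_t)$ is non-increasing, and every limit point of $\{\theta_t\}$ is Pareto stationary. Hence a subsequence converges to a Pareto stationary point if and only if $\|\theta_t\|\not\to\infty$. In particular, such a subsequence exists if $\{\theta:\cL(\theta)\le\cL(\theta_0)\}$ is bounded.
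\end{theorem}

\begin{proof}
By \eqref{eq:weights}, the upper and lower sums in \eqref{eq:step} equal $K\nabla\cL(\theta_t)^\top d_t$ and $\|d_t\|^2$. Thus $\nabla\cL(\theta_t)^\top d_t=L\eta_t\|d_t\|^2$, which is also immediate for $\alpha=0$. Taking $v=\eta_td_t$ in \eqref{eq:quadratic} gives
\begin{equation}\label{eq:descent}
\cL(\theta_{t+1})\le\cL(\theta_t)-\frac L2\|\eta_td_t\|^2.
\end{equation}
Bounding one factor $w_{t,i}$ by $\|w_t\|_1$ in each term of the lower sum in \eqref{eq:step} gives
\begin{equation}\label{eq:mass}
\frac1{\|w_t\|_1}\le LK\eta_t.
\end{equation}
Let $\theta_{t_j}\to\theta^\star$. If the method stops, $\theta^\star$ is its final, Pareto stationary iterate. Otherwise, the monotone sequence $\cL(\theta_t)$ converges to $\cL(\theta^\star)$, so $\eta_td_t\to0$ by \eqref{eq:descent}. Since $w_t/\|w_t\|_1\in\mathcal{W}$ and each $g_i$ is $L$-Lipschitz,
\begin{equation}\label{eq:limit}
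\gamma(\theta^\star)\le\frac{\|G(\theta^\star)w_t\|}{\|w_t\|_1}
\le L\|\theta^\star-\theta_t\|+\frac{\|d_t\|}{\|w_t\|_1}
\le L\|\theta^\star-\theta_t\|+LK\|\eta_td_t\|.
\end{equation}
The right side tends to zero along $t=t_j$, so $\theta^\star$ is Pareto stationary.

Finally, a sequence in $\mathbb{R}^m$ has a limit point exactly when its norm does not tend to infinity, and \eqref{eq:descent} keeps the iterates in the stated sublevel set.
\end{proof}

\subsection{Convergence Rate}

\begin{proposition}[Restatement of Proposition~\ref{prop:rate}]
Let Assumption~\ref{ass:smooth} hold and let $\alpha\ge0$. Then $\gamma(\theta_t)^2\le2L(\cL(\theta_t)-\cL(\theta_{t+1}))$ for all $t\ge0$, and $\frac1T\sum_{t<T}\gamma(\theta_t)^2\le2L(\cL(\theta_0)-\cL(\theta_T))/T$ for all $T\ge1$. For every $K$ and $\alpha$, the first inequality can hold with equality and $\gamma(\theta_t)>0$.
\end{proposition}

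\begin{proof}
Once the method has stopped, both sides of the first inequality vanish. Otherwise, put $\bar w=\|w_t\|_1/K$. For $\alpha>0$, the function $r\mapsto r^{-1/\alpha}$ is decreasing, so
\[
\sum_iw_{t,i}^{1-1/\alpha}-\bar w\sum_iw_{t,i}^{-1/\alpha}
=\sum_i(w_{t,i}-\bar w)\bigl(w_{t,i}^{-1/\alpha}-\bar w^{-1/\alpha}\bigr)\le0.
\]
By \eqref{eq:step}, this says $1/\|w_t\|_1\le L\eta_t$, which holds with equality for $\alpha=0$. Hence
\[
\gamma(\theta_t)\le\frac{\|d_t\|}{\|w_t\|_1}\le L\|\eta_td_t\|,
\]
and \eqref{eq:descent} gives the first inequality. Summing over $t$ gives the second.

For equality, take $l_i(\theta)=\frac L2\|\theta\|^2$ for all $i$, and $\theta_0\ne0$. The weights are equal, so $\eta_0d_0=\theta_0$ and $\theta_1=0$. At $t=0$, both sides equal $L^2\|\theta_0\|^2$.
\end{proof}

\subsection{Existence of the Weights}\label{app:weights}

The following fact shows that FairGrad is well defined without linear independence. For $\alpha=1$ it appears in \citet[Theorem 3.2]{zhao2026}, which uses the convex objective of \citet{spinu2013}. We apply the same method to general $\alpha$.

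\begin{proposition}
Let $\alpha>0$ and $G=G(\theta)$. The equation $G^\top Gw=w^{-1/\alpha}$, with the power taken entrywise, has a positive solution if and only if $\gamma(\theta)>0$.
\end{proposition}

\begin{proof}
If $w$ is a positive solution, then $(G\lambda)^\top Gw=\sum_i\lambda_iw_i^{-1/\alpha}>0$ for every $\lambda\in\mathcal{W}$. Thus $G\lambda\ne0$ on $\mathcal{W}$, and $\gamma(\theta)>0$.

Conversely, suppose $\gamma(\theta)>0$. For $r\ge0$, let $\phi(r)=\int_1^ru^{-1/\alpha}\,du$, where $\phi(0)$ may be $-\infty$. Concavity gives $\phi(r)\le r-1$. Therefore, on $[0,\infty)^K$,
\[
\Phi(w):=\frac12\|Gw\|^2-\sum_i\phi(w_i)\ge\frac12\gamma(\theta)^2\|w\|_1^2-\|w\|_1.
\]
The function $\Phi$ is lower semicontinuous and coercive, so it attains a finite minimum at some $w$. If $w_i=0$, then $r\mapsto\Phi(w+re_i)$ is continuous on $[0,\infty)$, and its derivative $g_i(\theta)^\top G(w+re_i)-r^{-1/\alpha}$ is negative for small $r>0$. This contradicts minimality. Hence $w$ is positive, and $\nabla\Phi(w)=0$ is the required equation.
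\end{proof}

\end{document}
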